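\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}

\title{Sum-Max Subset Routing with Uniform-Size Queries:\\ The Optimal Ratio Is $1-1/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider choosing $M$ out of $K$ items to maximize a sum-max function, equivalently a weighted coverage function, when only sets of exactly $M$ items can be evaluated. Feige and Tennenholtz introduced this uniform-size query model. They showed that it lowers the best ratio for monotone submodular functions from $1-1/e$ to $1/2$, and that coverage functions admit some ratio above $1/2$. We determine the best polynomial-time ratio for coverage functions: a randomized algorithm attains $1-1/e$, and no larger constant is possible unless $\mathrm{NP}=\mathrm{RP}$.
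The algorithm, OMD-Activation, adapts multinomial subset routing. It rounds the activation probabilities of a routing distribution to a set of fixed size, and replaces the unobservable gradient by swap gains plus a bonus for rarely activated items. It also works under adversarial bandit feedback, where it plays exactly $M$ items per round and has regret $O(M\sqrt{KT\log(K/M)})$ at ratio $1-1/e-1/(3M)$. An extension has regret $\mathrm{poly}(K)\sqrt T$ at ratio exactly $1-1/e$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We study subset selection when every experiment must have the same size as the final solution. The greedy algorithm for maximum coverage evaluates sets of sizes $1,2,\dots,M$ and attains the ratio $1-1/e$ \citep{nwf}. In many systems, however, evaluating a set means deploying it, and a deployed set must fill all $M$ positions. The learner can then compare two full sets, but it cannot measure what one item adds to a smaller set.

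\paragraph{A motivating example.}
A firm displays $M$ of its $K$ products and may not leave a slot empty. Customer $k\in[N]$ has value $V_{k,i}\ge0$ for product $i$ and takes her favorite among those displayed. A menu $A$ therefore yields
\[
r(A)=\sum_{k=1}^N\max_{i\in A}V_{k,i}.
\]
The firm does not know $V$. It can try a full menu and observe the total, and it wants to find a good menu after polynomially many trials.

\citet{ft} formalized such trials as \textbf{uniform-size queries}. For monotone submodular functions, they proved that polynomially many queries give the ratio $1/2$, while the ratio $(1+\epsilon)/2$ requires a number of queries exponential in $\epsilon M$. For coverage functions, they proved that a ratio strictly above $1/2$ is attainable. This left open whether the restriction costs anything for coverage functions, that is, whether $1-1/e$ remains attainable. We know of no later improvement on their ratio. We show that $1-1/e$ is attainable.

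Our starting point is the multinomial subset routing of \citet{zh}, which builds on \citet{pasteris}. There the learner keeps one distribution $q$ and plays the distinct items among $M$ independent draws from it. Item $i$ is activated with the nonlinear probability $1-(1-q_i)^M$, which \citet{zh} control through coordinate-wise upper and lower bounds. The expected sum-max reward is concave in $q$, and its gradient can be estimated from the played set alone. The method thus reaches $1-1/e$ without building a solution one item at a time, which makes it a natural candidate for uniform-size queries.

Two obstacles remain. First, repeated draws give sets with fewer than $M$ items. They cannot simply be filled up, because the wasted draws are what discourage $q$ from concentrating on a local optimum of value about half the maximum. Second, full sets reveal differences between marginal values, whereas the gradient depends on the marginal values themselves. Our main observation is that the missing information can be replaced by a bonus. Item $i$ receives a multiple of the \emph{observed total reward}, in proportion to the probability that $i$ is not activated. The correct multiple comes from the two-sided activation bound
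\begin{equation}
\label{eq:sandwich}
xe^{-x}\;\le\;1-e^{-x}\;\le\;\tfrac x2\,(1+e^{-x}),\qquad x\ge0 .
\end{equation}

The resulting algorithm is \textbf{OMD-Activation}. It fills $M-1$ positions by rounding the activation probabilities, and it uses the last position to compare items. Online mirror descent then updates $q$ along the estimated swap gains plus the bonus.

We prove three results. First, polynomially many uniform-size queries give a $(1-1/e)$-approximation for coverage functions in polynomial time, which is optimal unless $\mathrm{NP}=\mathrm{RP}$. Second, under adversarial bandit feedback with exactly $M$ items per round, the regret at ratio $1-1/e-1/(3M)$ is $O(M\sqrt{KT\log(K/M)})$. Third, pinning a constant number of items raises the online ratio to exactly $1-1/e$, at the price of a larger polynomial in $K$. No bound depends on $N$.

\section{Related Work}

\paragraph{Restricted value queries.}
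The closest work is that of \citet{ft}, described above. \citet{pa26} recently determined the optimal ratios under queries to matroid bases, in terms of curvature and a weak diminishing-returns parameter. For submodular functions of curvature $c$ their ratio is $1/(1+c)$. Coverage functions can have curvature one, so this gives $1/2$ here. The non-oblivious local search of \citet{fw} reaches $1-1/e$, but it evaluates subsets of the current solution. The computational limit $1-1/e$ for coverage is due to \citet{feige}.

\paragraph{Sum-max and submodular bandits.}
\citet{pasteris} obtain $\widetilde O(\sqrt{MKT})$ regret at ratio $1-(1-1/M)^M$ for sum-max rewards, and \citet{zh} add long-run constraints on activation. For general monotone submodular rewards, $(1-1/e)$-regret bounds are given by \citet{sg}, \citet{wz}, \citet{nt} and \citet{qa}. The bound of \citet{nt} is $O(M\sqrt{KT\log(K/M)})$. All these algorithms may play fewer than $M$ items, and for general submodular rewards the lower bound of \citet{ft} shows that this cannot be avoided. \citet{sjr} study the reward $\max_{i\in A}V_i$ with exactly $M$ arms per play; their efficient algorithm assumes independent stochastic arms.

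\paragraph{Rounding and linearization.}
We use several known tools. The concavity of coverage under activation probabilities $1-e^{-x_i}$ is due to \citet{dry}, and its version for $M$ draws to \citet{dughmi}. Fixed-size dependent rounding is from \citet{srinivasan} and \citet{gkps}. Exponential weights on a capped simplex appears in \citet{wk}, and \citet{unk} combine capping with dependent rounding for linear rewards. Bounding an approximation gap by an estimable linear form is the framework of \citet{pa24} and \citet{qa}. Guessing a few items to remove a lower-order loss is also standard \citep{kmn,fw}. The new ingredient is the linear form in Lemma~\ref{lem:linear}, which involves only sets of size $M$.

\section{Problem Setup}
\label{sec:setup}

There are $K$ items, and a solution contains $M<K$ of them. For a vector $x$ and a set $U$, write $x(U)=\sum_{i\in U}x_i$. We write $R+i$ for $R\cup\{i\}$, $R^c$ for $[K]\setminus R$, and $\Delta_K$ for the probability simplex. Throughout, $\alpha:=1-1/e$.

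\paragraph{Sum-max reward.}
A function $r$ is \emph{sum-max} if $r(\emptyset)=0$ and $r(A)=\sum_{k=1}^N\max_{i\in A}V_{k,i}$ for $A\ne\emptyset$, with $V\ge0$. Since $\max_{i\in A}V_{k,i}=\int_0^\infty\ind{\exists i\in A:V_{k,i}\ge s}\,ds$, these are exactly the weighted coverage functions
\begin{equation}
\label{eq:coverage}
r=\sum_{\emptyset\ne U\subseteq[K]}w_U\,r_U,\qquad r_U(A):=\ind{A\cap U\ne\emptyset},\qquad w_U\ge0 .
\end{equation}
The representation is unknown to the learner and may have exponential size.

\paragraph{Uniform-size constraint.}
In the \emph{offline} problem, the learner may ask for $r(A)$ only when $|A|=M$. In the \emph{online} problem, sum-max functions $r_1,\dots,r_T$ are fixed in advance, with values in $[0,1]$ on sets of size $M$. In round $t$ the learner plays $A_t$ with $|A_t|=M$. It observes only a number $Y_t\in[0,1]$ whose mean, given the past and the learner's current random choices, is $r_t(A_t)$. Exact feedback is a special case.

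\paragraph{Benchmark and performance criteria.}
The offline benchmark is $\OPT:=\max_{|O|=M}r(O)$. Online, we measure the cumulative regret at ratio $\gamma$,
\[
\mathcal R_\gamma(T):=\gamma\max_{|O|=M}\sum_{t=1}^Tr_t(O)-\E\sum_{t=1}^Tr_t(A_t).
\]

\section{OMD-Activation}
\label{sec:algorithm}

The algorithm needs a way to draw exactly $M$ items from a routing distribution, and an update direction that can be estimated from the drawn set. This section constructs both. We assume $M\ge3$ and put
\[
n:=M-1,\qquad \rho:=1+\frac1{en},\qquad \mathcal Q:=\{q\in\Delta_K:\ q_i\le1/M\text{ for all }i\}.
\]

\subsection{Reward and Constraint Reduction}
\label{sec:reduction}

Fix $q\in\mathcal Q$ with positive coordinates. A Poisson number of draws from $q$, with mean $m$, activates item $i$ with probability $1-e^{-mq_i}$. Let $m>0$ be the unique value for which $n$ items are active on average:
\begin{equation}
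\label{eq:scale}
x_i:=mq_i,\qquad p_i:=1-e^{-x_i},\qquad \sum_{i=1}^Kp_i=n .
\end{equation}
Dependent rounding makes the count exact without raising the probability of missing any set.

\begin{lemma}[Fixed-size rounding; \citealp{srinivasan}]
\label{lem:round}
In $O(K)$ operations one can sample from a distribution $\nu$ on sets $R$ of size $n$ such that, for all $i\in[K]$ and $U\subseteq[K]$,
\[
\nu(i\notin R)=e^{-x_i},\qquad \nu(R\cap U=\emptyset)\le e^{-x(U)} .
\]
\end{lemma}

To fill the last position, draw $R\sim\nu$ and $a\sim q$ independently, and redraw \emph{both} until $a\notin R$. The accepted pair has law
\begin{equation}
\label{eq:law}
\Pr(R,a)=\frac{\nu(R)\,x_a\,\ind{a\notin R}}{Z},\qquad Z:=\sum_{i=1}^Kx_ie^{-x_i}.
\end{equation}
The set $A:=R+a$ has exactly $M$ items. With expectations taken under \eqref{eq:law}, define the expected reward and the swap gain of item $i$ by
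\[
\Phi^r(q):=\E[r(A)],\qquad h^r_i(q):=\E\bigl[\ind{i\notin R}\,\bigl(r(R+i)-r(A)\bigr)\bigr].
\]
The update direction is
\begin{equation}
\label{eq:field}
g^r_i(q):=\kappa\,h^r_i(q)+\beta\,\Phi^r(q)\Bigl(\frac{e^{-x_i}}{Z}-\frac1m\Bigr),
\end{equation}
where
\begin{equation}
\label{eq:coef}
b:=\frac Zn,\qquad \beta:=\frac{2-b}{e},\qquad \kappa:=\alpha b+\beta .
\end{equation}
The second term of \eqref{eq:field} is the bonus, centered to have mean zero under $q$. The coefficients depend only on $q$, and \eqref{eq:sandwich} gives the following bounds on them.

\begin{lemma}[Activation bounds]
\label{lem:param}
We have $0<b\le1$, $(2-b)n\le m\le M\ln M$ and $Z\ge m/M$. Moreover,
\[
\frac1e\le\beta\le\frac{m}{en},\qquad \alpha\le\kappa\le\min\{1,\ \beta e^b\}.
\]
\end{lemma}

The next lemma is the central step. It plays the role that concavity plays in multinomial routing.

\begin{lemma}[Uniform-size linearization]
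\label{lem:linear}
For every $r$ of the form \eqref{eq:coverage} and every set $O$ of size $M$,
\[
\rho\,\Phi^r(q)+\sum_{i\in O}g^r_i(q)\;\ge\;\alpha\,r(O)+e^{-2}\,w_{[K]} .
\]
\end{lemma}

Thus either the expected reward is at least $(\alpha/\rho)\,r(O)$, or $g^r$ points toward $O$. The term $e^{-2}w_{[K]}$ is needed only in Section~\ref{sec:pinned}. Appendix~\ref{app:linear} contains the proof.

\begin{remark}[role of the bonus]
If all $q_i$ are very small, then $m\approx Z\approx n$ and the bonus nearly vanishes. In that case $Mg^r$ is approximately the centered gradient of multinomial routing. For concentrated $q$ the bonus is essential, as the usual bad example for local search shows. Let the items be the rows and columns of an $M\times M$ grid, and let each column also cover $M-1$ private points. The rows cover $M^2$ points and the columns cover $M(2M-1)$. If $q$ is uniform on the rows, then every swap gain is zero, although the ratio is only $M/(2M-1)$.
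\end{remark}

\subsection{OMD-Activation Algorithm}

Let $Y\in[0,1]$ satisfy $\E[Y\mid R,a]=r(A)$. We estimate \eqref{eq:field} by
\begin{equation}
\label{eq:estimator}
\hat g_i:=\kappa(1-Y)\Bigl(\ind{i\notin R}-\ind{a=i}\frac{q(R^c)}{q_i}\Bigr)+\beta Y\Bigl(\frac{e^{-x_i}}{Z}-\frac1m\Bigr).
\end{equation}

\begin{lemma}[Estimator]
\label{lem:estimator}
We have $\E\hat g=g^r(q)$ and $\E\sum_iq_i\hat g_i^2\le K$. For every outcome, $\langle q,\hat g\rangle=0$ and $\max_i\hat g_i\le1$.
\end{lemma}

\begin{algorithm}[H]
\caption{Online Mirror Descent with an Activation Bonus}
\label{alg:main}
\begin{enumerate}
\item \textbf{Input:} $K$, $M$ and $T$. Set $\eta:=\sqrt{\ln(K/M)/(KT)}$ and $q_{1,i}:=1/K$.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Compute $m,x,Z,\beta,\kappa$ from $q_t$ by \eqref{eq:scale}, \eqref{eq:law} and \eqref{eq:coef}.
\item Draw $R_t\sim\nu$ and $a_t\sim q_t$. Redraw both until $a_t\notin R_t$.
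\item Play $A_t:=R_t+a_t$ and observe $Y_t$.
\item Form $\hat g_t$ by \eqref{eq:estimator}.
\item Set $q_{t+1}:=\arg\max_{q\in\mathcal Q}\ \eta\langle q,\hat g_t\rangle-\KL(q\,\|\,q_t)$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{remark}[implementation]
A round takes expected polynomial time. Bisection finds $m$ in $[n,M\ln M]$. Each trial in step (b) succeeds with probability $Z/m\ge1/M$. Step (e) sets $q_{t+1,i}=\min\{1/M,\ \xi q_{t,i}e^{\eta\hat g_{t,i}}\}$, where sorting finds the normalizer $\xi$.

We analyze the algorithm in exact arithmetic, but inverse-polynomial precision suffices. After each update, mix in the uniform distribution with weight $\epsilon=1/\mathrm{poly}(K,T)$ and round within $\mathcal Q$. Keep each coordinate above $\epsilon/(2K)$ and above $1-\epsilon$ times its previous value. This adds at most $2\epsilon$ per round to the relative entropy in Lemma~\ref{lem:omd}, and it makes $|\hat g_i|=O(K/\epsilon)$. Since $Z\ge2/3$ and $m\le M\ln M$, numerical errors in $m$, $p$ and the exponentials enter each per-round inequality with only a polynomial factor.
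\end{remark}

\section{Theoretical Guarantees}
\label{sec:theory}

We give the online bound first, because the offline algorithm uses it as a subroutine. The three theorems are proved in Appendices~\ref{app:online}--\ref{app:pinned}.

\subsection{Regret and approximation guarantees}

For $M\ge3$, let
\[
\alpha_M:=\frac\alpha\rho=\frac{(e-1)(M-1)}{e(M-1)+1}\;\ge\;1-\frac1e-\frac1{3M}.
\]

\begin{theorem}[Reward regret]
\label{thm:online}
For $3\le M<K$, Algorithm~\ref{alg:main} plays exactly $M$ items in every round and satisfies
\[
\mathcal R_{\alpha_M}(T)\le2M\sqrt{KT\ln(K/M)} .
\]
\end{theorem}

Offline, guessing one item of an optimal set more than recovers the loss $\alpha-\alpha_M$. This gives the main result.

\begin{theorem}[Approximation with uniform-size queries]
\label{thm:offline}
There is a randomized algorithm with the following guarantee for all $1\le M<K$ and every sum-max function $r$. It makes $O(K^3+M^4K^2\log^2K)$ queries, all to sets of size exactly $M$, runs in expected polynomial time, and returns a set $\hat A$ of size $M$ with
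\[
\E\,r(\hat A)\ge\Bigl(1-\frac1e+\frac1{42M}\Bigr)\OPT .
\]
For $\delta\le1/2$, the best of $O(M\log(1/\delta))$ independent runs has value at least $(1-1/e)\OPT$ with probability at least $1-\delta$.
\end{theorem}

\subsection{Optimality of the ratio}

The matching bound is a direct consequence of a theorem of \citet{feige}. For every fixed $\epsilon\in(0,1/e)$, it is NP-hard to distinguish explicit set systems in which some $M$ sets cover the universe from those in which any $M$ sets cover at most a fraction $\alpha+\epsilon$ of it.

\begin{proposition}
\label{prop:hard}
Fix $\epsilon>0$ and suppose $\mathrm{NP}\ne\mathrm{RP}$. No randomized polynomial-time algorithm has expected value at least $(\alpha+\epsilon)\OPT$ for all sum-max functions. No polynomial-time online algorithm has $\mathcal R_{\alpha+\epsilon}(T)\le\mathrm{poly}(K)\,T^{1-\epsilon}$.
\end{proposition}

Indeed, let $r(A)$ be the covered fraction in an explicit instance, so that queries can be answered in polynomial time. If $\OPT=1$, an offline algorithm of this kind finds a set of value above $\alpha+\epsilon/2$ with probability at least $\epsilon/2$. This decides the gap problem with one-sided error. An online algorithm of this kind, run on $r_t=r$ for polynomially many rounds, gives an offline algorithm with ratio $\alpha+\epsilon/2$.

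Theorem~\ref{thm:offline} and Proposition~\ref{prop:hard} show that coverage functions have the same polynomial-time threshold with uniform-size queries as with an explicit description.

\subsection{Pinned extension}
\label{sec:pinned}

The loss $\alpha-\alpha_M$ can also be removed online. The learner keeps one routing distribution for each set $G$ of $c$ \emph{pinned} items. It plays $G$ together with $M-c$ routed items, and a single mirror descent update learns both choices. Appendix~\ref{app:pinned} states this procedure as Algorithm~\ref{alg:pinned}.

\begin{theorem}[Regret at the optimal ratio]
\label{thm:pinned}
Let $c\ge2$ be an integer with $c(M-c-1)\ge(e-1)M$. Algorithm~\ref{alg:pinned} plays exactly $M$ items in every round and satisfies
\[
\mathcal R_{1-1/e}(T)\le2M\sqrt{(c+1)K^{c+1}\,T\ln K}.
\]
\end{theorem}

One may take $c=2$ for $M\ge22$ and $c=3$ for $M\ge10$. For $M\le9$, Exp3 \citep{auer} on the at most $K^9$ sets of size $M$ has regret $O(\sqrt{K^9T\log K})$ at ratio one. Hence, for every $M$, regret $\mathrm{poly}(K)\sqrt T$ at ratio $1-1/e$ is attainable in polynomial time.

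\section{Conclusion}

Uniform-size queries lower the best ratio for general submodular functions to $1/2$, but they leave the polynomial-time ratio for coverage functions at $1-1/e$. This holds offline and under adversarial bandit feedback. The proof keeps the nonlinear activation probabilities of multinomial routing and replaces the unobservable part of the gradient by a bonus proportional to the observed reward.

Two questions remain. Our upper bound on the ratio is computational, so it does not exclude a better ratio from polynomially many queries and unlimited computation. We also do not claim optimal regret. The bound in Theorem~\ref{thm:online} is about $\sqrt M$ times the bound of \citet{pasteris} for sets of size at most $M$, and Theorem~\ref{thm:pinned} loses further powers of $K$.

\subsection*{AI Use Statement}
This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked, and no experiments were run.

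\appendix

\section*{Appendix Contents}
\begin{itemize}
\item Appendix~\ref{app:aux}: Auxiliary Lemmas
\item Appendix~\ref{app:linear}: Proof of Lemma~\ref{lem:linear}
\item Appendix~\ref{app:online}: Proof of Theorem~\ref{thm:online}
\item Appendix~\ref{app:offline}: Proof of Theorem~\ref{thm:offline}
\item Appendix~\ref{app:pinned}: Pinned Algorithm and Proof of Theorem~\ref{thm:pinned}
\end{itemize}

\section{Auxiliary Lemmas}
\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:round}}

We recall the standard argument. Start from $y=p$. Since $\sum_iy_i$ is an integer, a non-integral $y$ has two fractional coordinates $i$ and $j$. Consider the maximal segment in $[0,1]^K$ through $y$ in direction $\mathbf e_i-\mathbf e_j$. Move to one of its endpoints, with probabilities that make the mean displacement zero. At least one more coordinate becomes integral, so after at most $K$ steps $y$ is the indicator of a set $R$ of size $n$.

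Each coordinate is a martingale, which gives the marginals. The function $\prod_{k\in U}(1-y_k)$ is concave on every such segment, so its expectation never increases. Hence $\nu(R\cap U=\emptyset)\le\prod_{k\in U}(1-p_k)=e^{-x(U)}$. \qed

\subsection{Proof of Lemma~\ref{lem:param}}

\textbf{Step 1: the scale.}
Write $1-e^{-x}=\int_0^xe^{-s}ds$. The integrand is decreasing and convex, which gives the two inequalities in \eqref{eq:sandwich}. Summing them over the items yields
\[
Z\le n\le\tfrac12(m+Z).
\]
Thus $0<b\le1$ and $m\ge(2-b)n$, and therefore $1/e\le\beta\le m/(en)$.

Since $q_i\le1/M$, concavity gives $1-e^{-mq_i}\ge Mq_i(1-e^{-m/M})$. Summing gives $M-1\ge M(1-e^{-m/M})$, so $m\le M\ln M$. Also, $q(R^c)\ge1/M$ whenever $|R|=M-1$. Hence $Z=m\,\E_\nu[q(R^c)]\ge m/M$.

\textbf{Step 2: the coefficient $\kappa$.}
By \eqref{eq:coef}, $\kappa=2/e+(1-2/e)b\in[2/e,1]$, and $2/e>\alpha$. The inequality $\kappa\le\beta e^b$ is equivalent to
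\[
\varphi(b):=(2-b)(e^b-1)-(e-1)b\ge0 .
\]
This holds on $[0,1]$ because $\varphi(0)=\varphi(1)=0$ and $\varphi''(b)=-be^b\le0$. \qed

\subsection{Proof of Lemma~\ref{lem:estimator}}

Put $y:=q(R^c)$ and write $\hat g_i=(1-Y)\kappa s_i+Yd_i$, where
\[
s_i:=\ind{i\notin R}-\ind{a=i}\,\frac y{q_i},\qquad d_i:=\frac{\beta e^{-x_i}}Z-\frac\beta m .
\]

\textbf{Step 1: mean.}
By \eqref{eq:law}, $\Pr(a=i\mid R)=\ind{i\notin R}\,q_i/y$. Therefore
\[
\E[(1-Y)s_i]=\E\bigl[\ind{i\notin R}(1-r(A))\bigr]-\E\bigl[\ind{i\notin R}(1-r(R+i))\bigr]=h^r_i(q).
\]
Together with $\E Y=\Phi^r(q)$, this gives $\E\hat g=g^r(q)$.

\textbf{Step 2: bounds for every outcome.}
We have $\langle q,s\rangle=y-y=0$. Since $\sum_iq_ie^{-x_i}=Z/m$, also $\langle q,d\rangle=0$. By Lemma~\ref{lem:param}, $\beta/Z\le M/(en)\le1$ and $\beta/m\le1$, so $|d_i|\le1$. As $s_i\le1$ and $0\le\kappa\le1$, it follows that $\hat g_i\le1$.

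\textbf{Step 3: second moment.}
Convexity of the square gives $\hat g_i^2\le s_i^2+d_i^2$. Expanding, $\sum_iq_is_i^2=y^2/q_a-y$. Given $R$, this has mean $y(K-n)-y\le K-M$. Hence $\E\sum_iq_i\hat g_i^2\le K-M+1\le K$. \qed

\subsection{Other Lemmas}

We use the usual bound for entropic mirror descent.

\begin{lemma}
\label{lem:omd}
Let $\mathcal P$ be a closed convex set of distributions on a finite set, containing the uniform distribution $\pi_1$. Let $\eta>0$ and
\[
\pi_{t+1}=\arg\max_{\pi\in\mathcal P}\ \eta\langle\pi,v_t\rangle-\KL(\pi\,\|\,\pi_t),
\]
where $\eta v_{t,j}\le1$ for all $t$ and $j$. Then every $\pi_t$ has positive coordinates, and for each $u\in\mathcal P$,
\[
\sum_{t=1}^T\langle u-\pi_t,v_t\rangle\le\frac{\KL(u\,\|\,\pi_1)}\eta+\eta\sum_{t=1}^T\sum_j\pi_{t,j}v_{t,j}^2 .
\]
\end{lemma}

\begin{proof}
The iterate $\pi_{t+1}$ is the relative-entropy projection onto $\mathcal P$ of the distribution $\tilde\pi_j\propto\pi_{t,j}e^{\eta v_{t,j}}$. It is positive because $\mathcal P$ contains a positive point and $s\ln s$ has slope $-\infty$ at zero. The Pythagorean inequality for this projection gives
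\[
\KL(u\,\|\,\pi_{t+1})\le\KL(u\,\|\,\tilde\pi)=\KL(u\,\|\,\pi_t)-\eta\langle u,v_t\rangle+\ln\sum_j\pi_{t,j}e^{\eta v_{t,j}} .
\]
Since $e^s\le1+s+s^2$ for $s\le1$, the last term is at most $\eta\langle\pi_t,v_t\rangle+\eta^2\sum_j\pi_{t,j}v_{t,j}^2$. Sum over $t$ and divide by $\eta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:linear}}
\label{app:linear}

Let $\Psi(r):=\rho\,\Phi^r(q)+\sum_{i\in O}g^r_i(q)$. This is linear in $r$, so by \eqref{eq:coverage} it suffices to prove that
\[
\Psi(r_U)\ge
\begin{cases}
\alpha&\text{if }U\cap O\ne\emptyset,\\
0&\text{if }U\cap O=\emptyset,\\
\alpha+e^{-2}&\text{if }U=[K].
\end{cases}
\]
Fix a nonempty $U$, take $r=r_U$, and drop $r$ and $q$ from the notation. Put
\[
\lambda:=x(U),\qquad D:=\lambda e^{-\lambda},\qquad z:=1-\Phi=\Pr(A\cap U=\emptyset).
\]

\textbf{Step 1: probability of missing $U$.}
By \eqref{eq:law} and Lemma~\ref{lem:round},
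\[
z=\sum_{a\notin U}\frac{x_a}Z\,\nu\bigl(R\cap(U+a)=\emptyset\bigr)
\le e^{-\lambda}\sum_{a\notin U}\frac{x_ae^{-x_a}}Z .
\]
For $a\in U$ we have $x_a\le\lambda$, so $\sum_{a\in U}x_ae^{-x_a}\ge D$. Since $Z\le n$,
\begin{equation}
\label{eq:miss}
z\le e^{-\lambda}\Bigl(1-\frac Dn\Bigr)\le e^{-\lambda}.
\end{equation}

\textbf{Step 2: swap gains.}
If $i\in U$, then $r(R+i)-r(A)=\ind{A\cap U=\emptyset}$, and this event implies $i\notin R$. Hence $h_i=z$.

If $i\notin U$, then $r(R+i)-r(A)=-\ind{R\cap U=\emptyset,\ a\in U}$. Hence
\[
h_i=-\sum_{a\in U}\frac{x_a}Z\,\nu\bigl(R\cap(U+i)=\emptyset\bigr)\ge-\frac{e^{-x_i}}Z\,D .
\]

Define
\[
\tilde g_i:=\kappa h_i+\beta\Phi\,\frac{e^{-x_i}}Z,\qquad L:=\frac{\max\{\kappa D-\beta\Phi,\ 0\}}b .
\]
Using $Z=bn$ and $e^{-x_i}\le1$, we obtain
\begin{equation}
\label{eq:items}
\tilde g_i\ge\kappa z\quad\text{for }i\in U,\qquad \tilde g_i\ge-\frac Ln\quad\text{for every }i .
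\end{equation}
We have $g_i=\tilde g_i-\beta\Phi/m$, and Lemma~\ref{lem:param} gives $M\beta/m\le M/(en)=\rho-\alpha$. Therefore
\begin{equation}
\label{eq:psi}
\Psi\ge\alpha\Phi+\sum_{i\in O}\tilde g_i .
\end{equation}

\textbf{Step 3: the case $U\cap O\ne\emptyset$.}
Apply the first bound in \eqref{eq:items} to one item of $U\cap O$, and the second bound to the other $n$ items of $O$. Then \eqref{eq:psi} gives
\[
\Psi\ge\alpha(1-z)+\kappa z-L=\alpha+(\kappa-\alpha)z-L .
\]
As $\kappa\ge\alpha$, the claim $\Psi\ge\alpha$ follows once we show that
\begin{equation}
\label{eq:affine}
\kappa D-\beta(1-z)\le b(\kappa-\alpha)z .
\end{equation}
For fixed $\lambda$ and $b$, both sides are affine in $z$. By \eqref{eq:miss}, it is enough to check $z=0$ and $z=e^{-\lambda}$.

At $z=0$, the inequality holds because $\kappa D\le1/e\le\beta$. At $z=e^{-\lambda}$, multiply by $e^\lambda$ and use $\kappa=\alpha b+\beta$. Then \eqref{eq:affine} becomes
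\[
\kappa(1+\lambda-b)\le\beta e^\lambda .
\]
This holds because $1+\lambda-b\le e^{\lambda-b}$ and $0\le\kappa\le\beta e^b$.

\textbf{Step 4: the case $U\cap O=\emptyset$.}
The first inequality in \eqref{eq:miss}, together with $n\ge2$, gives
\[
\Phi\ge D\Bigl(\frac{e^\lambda-1}\lambda+\frac{e^{-\lambda}}n\Bigr)
\ge D\Bigl(1+\frac\lambda2+\frac{1-\lambda}n\Bigr)\ge\frac Mn\,D .
\]
In particular $\Phi\ge D$. Hence $\kappa D-\beta\Phi\le(\kappa-\beta)D=\alpha bD$, so $L\le\alpha D$. By \eqref{eq:items} and \eqref{eq:psi},
\[
\Psi\ge\alpha\Phi-\frac Mn\,L\ge\alpha\Bigl(\Phi-\frac Mn\,D\Bigr)\ge0 .
\]

\textbf{Step 5: the case $U=[K]$.}
Here $\Phi=1$ and $h=0$. Put $\mu:=m/n$ and $\sigma:=(2-b)/\mu$. Lemma~\ref{lem:param} gives $\mu\ge1$ and $0<\sigma\le1$. Since $x_i\le m/M\le\mu$ and $1/b\ge2-b$,
\[
-g_i=\frac{2-b}{en}\Bigl(\frac1\mu-\frac{e^{-x_i}}b\Bigr)\le\frac{\sigma-\sigma^2\mu^2e^{-\mu}}{en}.
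\]
We claim that the last numerator is at most $\alpha$. If $\mu>3.2$, then $\sigma\le2/3.2<\alpha$. If $1\le\mu\le3.2$, then $\mu^2e^{-\mu}\ge1/e$, because this function is log-concave and the bound holds at both endpoints. In that case the numerator is at most $\sigma-\sigma^2/e$, which is increasing on $[0,1]$ and equals $\alpha$ at $\sigma=1$. Consequently,
\[
\Psi\ge1+\frac1{en}-\frac{\alpha(n+1)}{en}\ge1-\frac\alpha e=\alpha+e^{-2}.
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:online}}
\label{app:online}

Fix $O$ of size $M$, and let $u\in\mathcal Q$ be uniform on $O$. Then $\KL(u\,\|\,q_1)=\ln(K/M)$.

\textbf{Step 1: mirror-descent bound.}
We have $\eta\le1$ and $\hat g_{t,i}\le1$, so Lemma~\ref{lem:omd} applies with $v_t=\hat g_t$. Take expectations and apply Lemma~\ref{lem:estimator} in each round, conditionally on the past. Since $\langle q_t,\hat g_t\rangle=0$,
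\[
\frac1M\,\E\sum_{t=1}^T\sum_{i\in O}g^{r_t}_i(q_t)\le\frac{\ln(K/M)}\eta+\eta KT=2\sqrt{KT\ln(K/M)} .
\]

\textbf{Step 2: aggregate bound.}
Given the past, $r_t(A_t)$ has mean $\Phi^{r_t}(q_t)$. Summing Lemma~\ref{lem:linear} over the rounds therefore gives
\[
\alpha\sum_{t=1}^Tr_t(O)\le\rho\,\E\sum_{t=1}^Tr_t(A_t)+2M\sqrt{KT\ln(K/M)} .
\]
Divide by $\rho\ge1$ and maximize over $O$. \qed

\section{Proof of Theorem~\ref{thm:offline}}
\label{app:offline}

If $M\le3$, query all sets of size $M$ and return the best one. Assume from now on that $M\ge4$.

\textbf{Step 1: the algorithm.}
Cover $[K]$ by $\lceil K/M\rceil$ sets of size $M$, query them, and let $W_0$ be the largest answer. Monotonicity gives $r(\{i\})\le W_0$ for every $i$, so subadditivity gives $W_0\le\OPT\le MW_0$. If $W_0=0$, return any set of size $M$.

Otherwise put $T:=\lceil168^2M^4K\ln K\rceil$. For each $j\in[K]$ and each $W=1.05^kW_0$ with $k\in\{0,\dots,\lceil\log_{1.05}M\rceil\}$, run Algorithm~\ref{alg:main} for $T$ rounds on the items $[K]\setminus\{j\}$ with set size $M-1$. When it plays $A$, query $A+j$ and report the value
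\[
r'(A):=\frac{r(A+j)-W/M}{2W},
\]
clipped to $[0,1]$. Let $\hat A$ be the best set queried in any run. Every query has size $M$, and there are $O(KT\log M)$ queries.

\textbf{Step 2: a good run.}
Let $O$ be optimal. By subadditivity, some $j\in O$ has $r(\{j\})\ge\OPT/M$. Some guess satisfies $W\le\OPT\le1.05W$. For this pair and every nonempty $A\subseteq[K]\setminus\{j\}$,
\[
2W\,r'(A)=\Bigl(r(\{j\})-\frac WM\Bigr)r_{[K]\setminus\{j\}}(A)+\sum_{U\not\ni j}w_U\,r_U(A).
\]
All coefficients are nonnegative, so $r'$ is sum-max once we set $r'(\emptyset):=0$. Its values on sets of size $M-1$ lie in $[0,1]$, so clipping has no effect.

Let
\[
\theta:=1-\alpha_{M-1}=\frac{M-1}{e(M-2)+1}\le\frac12 .
\]
Apply Theorem~\ref{thm:online} with comparator $O\setminus\{j\}$. The best queried value is at least the average value in this run, so
\begin{align*}
\E\,r(\hat A)
&\ge\frac WM+(1-\theta)\Bigl(\OPT-\frac WM\Bigr)-4WM\sqrt{\frac{K\ln K}T}\\
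&\ge\OPT-\theta\Bigl(\OPT-\frac WM\Bigr)-\frac{\OPT}{42M}.
\end{align*}

\textbf{Step 3: the constant.}
Since $W\ge\frac{20}{21}\OPT$ and $\theta\le\frac12$,
\[
\theta\Bigl(\OPT-\frac WM\Bigr)\le\theta\Bigl(1-\frac1M\Bigr)\OPT+\frac{\OPT}{42M}.
\]
A direct calculation gives
\[
\frac1e-\theta\Bigl(1-\frac1M\Bigr)=\frac1{eM}\cdot\frac{M-e}{e(M-2)+1}\ge\frac1{14M}.
\]
The inequality holds because the last factor increases with $M$ and exceeds $0.199>e/14$ at $M=4$. As $\frac1{14}-\frac2{42}=\frac1{42}$, we conclude that $\E\,r(\hat A)\ge(\alpha+\frac1{42M})\OPT$.

\textbf{Step 4: amplification.}
Let $P:=\Pr(r(\hat A)\ge\alpha\OPT)$. Since $r(\hat A)\le\OPT$, we have $\E\,r(\hat A)\le(\alpha+P/e)\OPT$. Hence $P\ge e/(42M)\ge1/(16M)$, and $\lceil16M\ln(1/\delta)\rceil$ independent repetitions all fail with probability at most $\delta$. \qed

\section{Pinned Algorithm and Proof of Theorem~\ref{thm:pinned}}
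\label{app:pinned}

Put $M':=M-c$. The hypothesis of the theorem implies $M'\ge3$. For each set $G$ of size $c$, we apply Section~\ref{sec:algorithm} to the items $[K]\setminus G$ with set size $M'$. In this appendix, accordingly, $n=M'-1$ and $\rho=1+1/(en)$.

Consider distributions $\pi$ on pairs $(G,i)$ with $|G|=c$ and $i\notin G$. Write $\pi(G):=\sum_i\pi(G,i)$, and let
\[
\mathcal P:=\{\pi:\ \pi(G,i)\le\pi(G)/M'\text{ for all }(G,i)\}.
\]
This polytope contains the uniform distribution.

\begin{algorithm}[H]
\caption{OMD-Activation with Pinned Items}
\label{alg:pinned}
\begin{enumerate}
\item \textbf{Input:} $K$, $M$, $c$ and $T$. Set $\eta:=\sqrt{(c+1)\ln K/(M^2K^{c+1}T)}$ and let $\pi_1$ be uniform.
\item For $t=1,\dots,T$:
\begin{enumerate}
\item Define $q^G_{t,i}:=\pi_t(G,i)/\pi_t(G)$, and draw $G_t$ with probability $\pi_t(G_t)$.
\item Draw $(R_t,a_t)$ from the law \eqref{eq:law} for $q_t^{G_t}$.
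\item Play $A_t:=G_t\cup R_t\cup\{a_t\}$, observe $Y_t$, and form $\hat g_t$ by \eqref{eq:estimator}.
\item Set $v_t(G,i):=0$ for $G\ne G_t$, and
\[
v_t(G_t,i):=\frac{\rho(Y_t-1)+M'(\hat g_{t,i}-1)}{\pi_t(G_t)} .
\]
\item Set $\pi_{t+1}:=\arg\max_{\pi\in\mathcal P}\ \eta\langle\pi,v_t\rangle-\KL(\pi\,\|\,\pi_t)$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

By the chain rule for relative entropy, step (e) performs one capped update of $q_t^{G_t}$ and then reweights the marginal on $G$. For fixed $c$ it takes polynomial time.

\begin{proof}[Proof of Theorem~\ref{thm:pinned}]
Fix $O$ of size $M$ and put $S:=\sum_tr_t(O)$.

\textbf{Step 1: choice of the pinned set.}
If $U$ meets $O$, then a uniformly random $c$-subset of $O$ meets $U$ with probability at least $c/M$. By \eqref{eq:coverage}, some $G^\star\subseteq O$ of size $c$ therefore satisfies $\sum_tr_t(G^\star)\ge cS/M$.

For nonempty $A\subseteq[K]\setminus G^\star$, let $r'_t(A):=r_t(G^\star\cup A)$. This function has the form \eqref{eq:coverage} on $[K]\setminus G^\star$, with weight at least $r_t(G^\star)$ on the full set. Lemma~\ref{lem:linear}, with comparator $O\setminus G^\star$, gives
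\[
\Psi_t:=\rho\,\Phi^{r'_t}(q_t^{G^\star})+\sum_{i\in O\setminus G^\star}g_i^{r'_t}(q_t^{G^\star})\ge\alpha\,r_t(O)+e^{-2}r_t(G^\star).
\]
The hypothesis $cn\ge(e-1)M$ is equivalent to $c/(e^2M)\ge\alpha/(en)$. Hence
\begin{equation}
\label{eq:pinned}
\sum_{t=1}^T\Psi_t\ge\Bigl(\alpha+\frac c{e^2M}\Bigr)S\ge\rho\,\alpha S .
\end{equation}

\textbf{Step 2: mean and second moment.}
Let $u\in\mathcal P$ be uniform on $\{G^\star\}\times(O\setminus G^\star)$, and let $\E_t$ denote expectation given the past. By Lemma~\ref{lem:estimator}, $v_t\le0$ and
\[
\E_t\langle u,v_t\rangle=\Psi_t-\rho-M',\qquad \langle\pi_t,v_t\rangle=\rho Y_t-\rho-M' .
\]
Because $\langle q_t^{G_t},\hat g_t\rangle=0$, we also have
\[
\sum_{G,i}\pi_t(G,i)\,v_t(G,i)^2=\frac{\bigl(\rho(1-Y_t)+M'\bigr)^2+M'^2\sum_iq^{G_t}_{t,i}\,\hat g_{t,i}^2}{\pi_t(G_t)} .
\]
Now $\rho+M'\le M$, since $\rho\le2\le c$. By Lemma~\ref{lem:estimator}, the conditional mean of this expression is at most $\binom KcM^2(1+K-c)\le M^2K^{c+1}$.

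\textbf{Step 3: aggregate bound.}
There are at most $K^{c+1}$ pairs, so $\KL(u\,\|\,\pi_1)\le(c+1)\ln K$. Lemma~\ref{lem:omd} gives
\begin{align*}
\E\sum_{t=1}^T\bigl(\Psi_t-\rho\,r_t(A_t)\bigr)
&\le\frac{(c+1)\ln K}\eta+\eta M^2K^{c+1}T\\
&=2M\sqrt{(c+1)K^{c+1}\,T\ln K}.
\end{align*}
Combine this with \eqref{eq:pinned}, divide by $\rho\ge1$, and maximize over $O$.
\end{proof}

\end{document}
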